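# Depth profile of a random absorber or amplifier from its reflection eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniqueness theorem is proved for the reflection of monochromatic light by a disordered waveguide with depth-dependent absorption, within the isotropic random-matrix model. In the limit of infinitely many modes, the density of reflection eigenvalues is self-averaging and determines the entire absorption profile, the optical thickness, and the reflectivity of the back face. The profile must be piecewise $C^4$ and bounded away from zero and infinity, but it need not be weak, analytic, or nearly uniform. The same holds for a gain profile, if the medium is semi-infinite or backed by a perfect mirror. For a single mode the conclusion fails: a weak buried inhomogeneity can be covered by a layer which restores exactly the reflectance distribution of the uniform medium.

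&nbsp;

Wave-front shaping has turned the reflection matrix $r$ of an opaque material into a measurable quantity [1]. The measurement requires access to one side only, so one would like to know what it says about the interior. The simplest unknown is the depth dependence of the absorption, or of the gain in a pumped medium. In a disordered waveguide which mixes its $N$ modes isotropically, the mean reflected intensities at a given frequency are all fixed by the mean albedo, and one number cannot determine a function. The mean albedo, however, is only the first moment of the density $\rho(R)$ of the eigenvalues $R_1,\ldots,R_N$ of $rr^\dagger$. The higher moments are interference effects, outside the scope of radiative transfer. In this paper we ask whether they determine the profile.

The forward problem is well developed. Beenakker, Paasschens, and Brouwer [2] extended the single-mode theory of Pradhan and Kumar [3] to a Fokker-Planck equation for all the $R_n$. For a uniform semi-infinite medium its solution is the Laguerre ensemble [2,4]. Later work derived from it a coherent enhancement of absorption [5], found that eigenvalue densities respond to inhomogeneous absorption and to the shape of an absorbing waveguide [6], and developed a field theory for such densities in general geometries [7]. We know of no uniqueness result for the inverse problem. The standard theorems use data which are not available here. In one dimension they vary a spectral parameter [8]. At fixed frequency they vary the boundary values along a surface, which requires at least two dimensions, also for semilinear equations [9].

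The answer is different for many modes and for one. We measure the depth $z$ in mean free paths and denote by $\alpha(z)$ the absorption per mean free path ($-\gamma$ in Ref. [2]). A *medium* consists of a thickness $L\in(0,\infty]$, a mode-independent reflectivity $R_0\in[0,1]$ of the back face (if $L<\infty$), and a profile with

$$0<\alpha_-\le\alpha(z)\le\alpha_+<\infty. \tag{1}$$

We require that each bounded range of depths splits into finitely many intervals, on each of which $\alpha$ is $C^4$ up to the end points. Values at the jumps are disregarded. For the model of Ref. [2] we prove two statements.

**(I)** *As $N\to\infty$, the eigenvalue density $N^{-1}\sum_n\delta(R-R_n)$ of a single sample converges weakly, in probability, to a non-random limit $\rho$. Two media with the same $\rho$ have the same $L$, the same $\alpha(z)$, and (if $L<\infty$) the same $R_0$.*

**(II)** *Let $N=1$, $L=\infty$, and $\alpha_0,Z>0$. Add to the constant profile $\alpha_0$ any smooth perturbation supported in $Z<z<2Z$, with sufficiently small maximum modulus. Then a second smooth perturbation, supported in $0<z<Z$ and keeping $\alpha$ positive, can be added such that the distribution of $R$ is exactly that of the constant profile.*

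Both statements carry over to amplification, for media which are semi-infinite or have $R_0=1$.

The proof of (I) maps $\rho$ onto a curve in the phase space of a nonlinear differential equation, whose solutions blow up at a finite depth. Continued around the singularity, a solution picks up an imaginary part proportional to $(\ln\alpha)''$ at that depth. Logarithmic terms of this kind are familiar from the Painlevé test, as obstructions to integrability [10]. Here they serve to read off the unknown coefficient. The proof of (II) adapts methods of control theory [11–13].

We now specify the model. The medium is built up from back to front, so that $t=-z$ plays the role of time. A dot denotes $d/dt$, and $C$ denotes a constant which may change from line to line. The Fokker-Planck equation (5) of Ref. [2], rewritten for the $R_n$, describes the diffusion in $[0,1]^N$ with generator

$$\mathcal G=\frac{2}{N+1}\sum_n\Big[(1-R_n)^2\partial_nR_n\partial_n+\sum_{m\ne n}\frac{(1-R_n)(1-R_m)}{R_n-R_m}R_n\partial_n\Big]-2\alpha\sum_nR_n\partial_n. \tag{2}$$

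Here $\partial_n=\partial/\partial R_n$, and $\alpha$ now depends on $t$. The process starts from $R_n=R_0$ at $t=-L$ and is observed at $t=0$. A semi-infinite medium is a limit $L\to\infty$. The substitution $R_n\to1/R_n$ changes only the sign of $\alpha$ in Eq. (2), and it preserves $R_0=1$. This gives the extension to amplification, so we consider only absorption from now on. (Above the laser threshold the extension refers, as does Ref. [2], to the reflection matrix of the linear wave equation.)

The large-$N$ limit follows from the method of moments [14]. For $p_k=N^{-1}\sum_nR_n^k$, symmetrization of the double sum gives

$$\mathcal Gp_k=\frac{Nk}{N+1}\sum_{a+b=k-1}(p_a-p_{a+1})(p_b-p_{b+1})+\frac{k^2}{N+1}(p_{k-1}-2p_k+p_{k+1})-2k\alpha p_k. \tag{3}$$

The sum over $a,b\ge0$ involves only $p_1,\ldots,p_k$ and is non-increasing in $p_k$. The quadratic variation of $p_k$ grows at a rate at most $4k^2/N^2$. Let $E_k$ be the mean square difference of $p_k$ in two independent samples, with $N$ and $N'\ge N$ modes. Itô's formula gives

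$$\dot E_k\le-2\alpha_-E_k+C_k\Big(N^{-2}+\sum_{i<k}E_i\Big).$$

By induction on $k$, the memory of the initial condition decays exponentially, and $p_k$ converges to a non-random $m_k$, with mean square error $O(N^{-2})$ uniformly in $L$. The $m_k$ are the moments of a probability distribution $\rho$ on $[0,1]$. This proves the first part of (I). The generating function $y(x)=\sum_{k\ge1}m_kx^{k-1}$, analytic for $|x|<1$, satisfies

$$\partial_ty=\partial_x\big[x(1-y+xy)^2-2\alpha xy\big]. \tag{4}$$

At $x=0$ this is the radiative-transfer equation for the albedo.

No finite set of moments determines the profile, since a continuous map from a $(k+1)$-parameter family of profiles to $\mathbb R^k$ cannot be injective. Around a uniform semi-infinite medium the linearized moment equations are triangular, with decay rates $2k\kappa$, where $\kappa=(\alpha^2+2\alpha)^{1/2}$. The moments thus sample the Laplace transform of a perturbation at $2\kappa,4\kappa,\ldots$ This makes (I) plausible, but the inversion is too singular for the inverse function theorem. We use instead the characteristics of Eq. (4).

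Put $x=\xi^2$ and

$$j=\xi(1-y+xy),\qquad s=\xi(1+y+xy),\qquad c=1+2xy, \tag{5}$$

so that $c^2+j^2-s^2=1$. If $\xi$ moves according to $\dot\xi=(1-x)j+\alpha\xi$, then Eq. (4) gives

$$\dot{j}=\alpha s,\qquad \dot s=(2c+\alpha)j,\qquad \dot c=2js. \tag{6}$$

We have $s=(1+m_1)\xi+O(\xi^3)$, uniformly in $\rho$. Eq. (5) therefore defines $j$ and $c$ as analytic functions of $s$ in a fixed disc $|s|\le s_0$. Near the fixed point $(0,0,1)$, the flow (6) carries this curve at one time onto the curve at any other time.

The curve has a continuation to large $s$, as follows. *For each $t$, the functions $j,c$ extend to real-analytic non-decreasing functions of $s\in[0,\infty)$, with graph $\Gamma_t$. For $t'<t$, the flow maps an arc $0\le s<s_*$ of $\Gamma_{t'}$ onto $\Gamma_t$, and the solution starting from $s_*$ blows up exactly at time $t$.*

To prove this, note that the region $j,s\ge0$, $c\ge1$ is preserved by the flow, and that there $j\le s$ and $c\le1+s$. The quantity $U=c+s-1$ lies between $s$ and $2s$, and

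$$\dot U\ge2jU,\qquad \dot{j}\ge\tfrac12\alpha_-U.$$

Comparison with the corresponding equalities shows that a solution which has reached the value $s$ has a remaining lifetime of at most

$$\pi(2\alpha_-s)^{-1/2}. \tag{7}$$

Moreover, the Jacobian matrix of Eq. (6) has non-negative entries in this region. A non-negative variation $(\delta j,\delta s,\delta c)$ is thus non-decreasing in time.

Suppose that at time $t'$ we have a non-decreasing analytic arc, whose far end does not survive until $t$. By monotonicity, the points which do survive form an interval $[0,s_*)$. Their images form a non-decreasing analytic graph, because $\partial s(t)/\partial s(t')\ge1$. This graph extends to $s=\infty$, since otherwise the solution from $s_*$ would be bounded and would survive. That solution cannot blow up before $t$, since by Eq. (7) its neighbors would then do so too.

For $L<\infty$ the argument starts from the curve

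$$j=\frac{1-R_0}{1+R_0}\,s,\qquad c=(1+s^2-j^2)^{1/2} \tag{8}$$

at $t'=-L$. For $L=\infty$, monotonicity on $[0,s_0]$ is inherited from finite $L$, and we take $t-t'$ larger than the lifetime (7) at $s_0$. This establishes the continuation. Since analytic continuation is unique, $\rho$ determines all of $\Gamma_0$. Note also that $j$ is strictly increasing along $\Gamma_t$ for $t>-L$, because $\delta\dot{j}=\alpha\,\delta s>0$.

We next examine the solution which blows up at $t=0$, to be called the critical solution. We work on a short interval $-\epsilon\le t\le0$ where $\alpha$ is $C^4$. For $Q=c-s$, Eq. (6) gives

$$\frac{d}{dt}(c+s)=j\,[2(c+s)+\alpha],\qquad \frac{d}{dt}(2Q+\alpha)=-2j(2Q+\alpha)+\dot\alpha.$$

The first equation shows that $\int j\,dt$ diverges, so the increasing function $j$ tends to infinity. The second then shows that $2Q+\alpha\to0$. We define $\beta=\dot\alpha/\alpha$ and $g=\dot\beta$, and introduce coordinates $w,h$ by

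$$w=1/j,\qquad W\equiv-\frac{\alpha}{2Q}=1+\beta w+hw^2. \tag{9}$$

Using $(c+s)Q=1-j^2$, one finds $\dot W=\beta W-2W(W-1)/w$ and $\dot w=-W+w^2F$, with $F=W-\alpha^2/4W$. Hence

$$\dot w=-1-wK,\qquad \dot h=-\frac gw-(\beta+2wh)F, \tag{10}$$

where $K=\beta+wh-wF$. The pole in Eq. (10) is removed by the substitution

$$\eta=h-(g+\dot gw)\ln w, \tag{11}$$

which leads to

$$\dot w=-1-wK,\qquad \dot\eta=M\equiv-(\beta+2wh)F+gK+\dot g(1+wK)+(\dot gK-\ddot g)\ell. \tag{12}$$

Here $\ell=w\ln w$ and $wh=w\eta+(g+\dot gw)\ell$. Thus $K$ and $M$ are analytic functions of the small quantities $w,\ell,w\eta$ and of the parameters $\alpha,\beta,g,\dot g,\ddot g$.

On the critical solution $W\to1$, so $w\sim|t|$. The equation for $h$ is then linear with bounded $F$, and gives $h=O(|\ln w|)$. Consequently $\dot\eta$ is bounded and $\eta$ has a finite limit.

The slope $d\eta/dw$ of $\Gamma_t$ at the critical solution stays bounded as $t\to0$. Indeed, the linearization of Eq. (12) has integrable coefficients, of order $|\ln|t||$. A variation $(\delta w,\delta\eta)$ tangent to $\Gamma_t$ therefore has a non-zero limit. It satisfies $\delta\dot w=O(1)\,\delta w+O(w^2)\,\delta\eta$. If $\delta w$ vanished at $t=0$, it would be $O(|t|^3)$, and $\delta j=-\delta w/w^2$ would tend to zero. This is impossible, because $\delta j$ is positive and increasing.

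We now pass to complex solutions. We take the branch of $\ln w$ in the sector $\Sigma$ given by $-\pi/4<\arg w<5\pi/4$. Outside $\Sigma$ we define $\ell$ by extending $\arg w$ to a smooth periodic function of the angle, and we put $\ell(0)=0$. Then Eq. (12) is continuous for all small $w$, and holomorphic for $w\in\Sigma$. Integration of $|\nabla\ell|\le C|\ln|w||$ along a segment gives, for small $w,w'$,

$$|\ell(w)-\ell(w')|\le C\,|w-w'|\,\big|\ln|w|\big|. \tag{13}$$

Near the critical solution, $\Gamma_{-\epsilon}$ is an analytic graph $\eta(w)$. We extend it to a complex disc of radius $r_0\ll\epsilon$, on which its slope is still bounded independently of $\epsilon$. The solutions of Eq. (12) which start from this graph will be called *orbits*.

For small $\epsilon$ every orbit has $|\dot w+1|\le1/10$. It moves steadily to the left in the $w$-plane, so $\int|\ln|w||\,dt\le C\epsilon|\ln\epsilon|$. By Eq. (13) and Gronwall's inequality, orbits are unique, and the difference of two orbits changes by a relative amount $O(\epsilon|\ln\epsilon|)$. We fix $\epsilon$ so small that $w(t)-w(-\epsilon)$ has Lipschitz constant at most $1/4$ as a function of $w(-\epsilon)$. Then exactly one orbit passes through each sufficiently small $(t,w)$, it depends continuously on that point, and any two orbits satisfy $|\delta\eta(t)|\le C|\delta w(t)|$.

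An orbit with real initial data remains real, and lies on $\Gamma_t$, as long as $\mathrm{Re}\,w>0$. By the intermediate value theorem, the orbit through a small $(t,w)$ with $w\ge0$ is of this kind. Comparing an arbitrary orbit with the one through $(t,0)$, we obtain for small $|t|$

$$|\mathrm{Im}\,\eta(t)|\le C|w(t)|. \tag{14}$$

We also see that $\eta$ is bounded at the far end of $\Gamma_0$. By Eq. (9) this means that

$$2(s-c)=\alpha(0)-\dot\alpha(0)/j+O(j^{-2}\ln j),\qquad j\to\infty. \tag{15}$$

So $\rho$ determines the value and the slope of the profile at the surface. Derivatives at one point do not determine a non-analytic profile, however. To get inside the medium we must continue past $w=0$.

Call an orbit *regular* if it stays in $\Sigma$ until $t=0$. Regular orbits form an open set, on which $h(0)$ is a holomorphic function of the end point $w(0)$. Since $|\dot w+1|\le1/10$, an orbit is regular if it ends in the wedge $0\le\arg w\le3\pi/4$, or if it crosses the imaginary axis above the origin.

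Consider two media with the same $\Gamma_0$. By Eq. (15) they have the same $\alpha(0)$ and $\beta(0)$, so the coordinates (9) agree at $t=0$. We pair the orbits of the two media which have the same end point $w(0)$. Then $h_1(0)=h_2(0)$ if this end point is positive. By the identity theorem the equality extends to the wedge, and from there along any path of end points for which both orbits are regular.

Fix a small $\tau<0$. Take the orbit of medium 1 with $w_1(\tau)=iH$, together with its partner in medium 2. Each crosses the imaginary axis once, at a height which depends continuously on $H$. For $H=2|\tau|$ the end point lies in the wedge and both heights are positive. We lower $H$ until one of the two heights first vanishes. By continuity we obtain a pair with

$$w_1(0)=w_2(0),\qquad h_1(0)=h_2(0),$$

of which one orbit passes through the origin, at a time $\tau'$ with $1/2<\tau'/\tau<2$. Let $d(t)$ be the maximum of $|g_1-g_2|$ on $[t,0]$. We claim that

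$$|g_1(\tau')-g_2(\tau')|+|w_1(\tau')|+|w_2(\tau')|\le C\,\big|\tau\ln|\tau|\big|\,d(\tau'), \tag{16}$$

with $C$ independent of $\tau$.

The claim is symmetric in the two media, so we may suppose that $w_1(\tau')=0$. Write $d=d(\tau')$ and $u=t-\tau'$. For $u>0$ we have $w_1=-u+O(u^2)\in\Sigma$. We apply the substitution (11) to the first orbit, but with the function $g$ of the second medium:

$$\zeta=h_1-(g_2+\dot g_2w_1)\ln w_1.$$

The calculation which led to Eq. (12) now gives

$$\dot w_1=-1-w_1K,\qquad \dot\zeta=M-\frac{g_1-g_2}{w_1}. \tag{17}$$

Here $K$ and $M$ are evaluated at $(w_1,\zeta)$, with parameters $\alpha_1,\beta_1,g_2,\dot g_2,\ddot g_2$. The product $w_1\zeta$ is small, because $\zeta=O(|\ln u|)$. The parameters differ from those of the second orbit by at most $Cd$, because $\alpha$ and $\beta$ agree at $t=0$.

The difference $D=|w_1-w_2|+|\zeta-\eta_2|$ vanishes at $t=0$. By Eq. (13) it satisfies $|\dot D|\le C|\ln u|\,D+Cd/u$. Gronwall's inequality, applied backwards in time, gives

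$$D\le Cd\,\ln(|\tau'|/u).$$

The singular term of Eq. (17) is absent from the equation for $w_1$. Its imaginary part is $O(d)$, since $1/w_1=-1/u+O(1)$. A second integration therefore yields

$$|w_1-w_2|+|\mathrm{Im}(\zeta-\eta_2)|\le C\int_0^{|\tau'|}\big(|\ln u|\,D+d\big)\,du\le C\,\big|\tau\ln|\tau|\big|\,d. \tag{18}$$

Now let $u\to0$ in the identity

$$\zeta=\eta_1+\big[g_1-g_2+(\dot g_1-\dot g_2)w_1\big]\ln w_1.$$

We have $\arg w_1\to\pi$, while $\mathrm{Im}\,\eta_1\to0$ by Eq. (14). Hence $\mathrm{Im}\,\zeta\to\pi[g_1(\tau')-g_2(\tau')]$. Eq. (14) also bounds $|\mathrm{Im}\,\eta_2(\tau')|$ by $C|w_2(\tau')|$. Together with Eq. (18), this proves Eq. (16).

We return to the original labeling, in which $\mathrm{Re}\,w_1(\tau)=0$ and hence $|\tau-\tau'|\le2|w_1(\tau')|$. The functions $g_1-g_2$ and $d$ are Lipschitz continuous. Eq. (16) thus implies

$$|g_1(\tau)-g_2(\tau)|+|d(\tau)-d(\tau')|\le C\,\big|\tau\ln|\tau|\big|\,d(\tau').$$

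For all sufficiently small $|\tau|$ this gives $|g_1(\tau)-g_2(\tau)|\le\frac12d(\tau)$. Taking the maximum over an interval $[\tau,0]$, we find $d(\tau)=0$. Since $\alpha(0)$ and $\beta(0)$ agree as well, *the two profiles coincide in a layer of non-zero thickness.*

To complete the proof of (I), let $z_*\le\min(L_1,L_2)$ be the largest depth down to which the profiles agree, and suppose that it is finite. Running the flow (6) backwards near its fixed point, we see that the two media have the same curve $\Gamma_{-z_*}$. If both continued beyond $z_*$, the result just proved would apply at that depth and contradict the choice of $z_*$. So one medium ends at $z_*$, and by Eq. (8) the ratio $j/s$ is constant on $\Gamma_{-z_*}$. If the other medium continued, Eq. (15) and $s^2-c^2=j^2-1$ would give $j\to\infty$ and $j/s\to0$ on the same curve, which is impossible. Hence $L_1=L_2=z_*$, and the constant ratio determines $R_0$. This proves (I).

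We turn to the single mode. Put $\lambda=R/(1-R)$, $q=\lambda(1+\lambda)$, and $2\alpha=\theta+v(t)$ with $\theta=2\alpha_0$. The distribution of $\lambda$ obeys

$$\dot P=\partial_\lambda\big[q(\partial_\lambda+\theta+v)P\big].$$

For $v=0$ the stationary solution is $P_0=\theta e^{-\theta\lambda}$. We write $P=(1+f)P_0$, denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the scalar product and norm with weight $P_0$, and define $\mathcal E(f,\phi)=(qf',\phi')$. The evolution equation becomes

$$(\dot f,\phi)=-\mathcal E(f,\phi)-v\,\mathcal E(\lambda,\phi)-v\,(qf,\phi'),\qquad (f,1)=0, \tag{19}$$

for all test functions $\phi$. We must choose $v$ so as to bring a small $f$ exactly to zero. We use the moment method [11] with Gevrey test functions [12], followed by the iteration of Alabau-Boussouira, Cannarsa, and Urbani [13]. Their theorem requires a weaker control term than the last one in Eq. (19), so we supply the estimates.

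Integration by parts gives $\theta(qf,f)=(q'f,f)+2(qf,f')$, and hence

$$(qf,f)\le C\big[\mathcal E(f,f)+\|f\|^2\big]. \tag{20}$$

This bound controls the tail at large $\lambda$, so the form $\mathcal E$ has a discrete spectrum. We denote its non-zero eigenvalues by $\Lambda_k$ and the normalized eigenfunctions by $\psi_k$. Eq. (20) also shows that the last term of Eq. (19) is a small form perturbation when $\|v\|_\infty$ is small. Let $f_{\rm lin}$ be the solution without that term. On a bounded time interval the energy inequality, applied first to $f$ and then to $f-f_{\rm lin}$, gives

$$\|f\|\le C(\|f_{\rm in}\|+\|v\|_\infty),\qquad \|f-f_{\rm lin}\|\le C\|v\|_\infty(\|f_{\rm in}\|+\|v\|_\infty), \tag{21}$$

where $f_{\rm in}$ is the common initial value. With time counted from the start of the interval, $f_{\rm lin}$ vanishes at time $T$ if

$$\Lambda_kb_k\int_0^Tv(t)\,e^{\Lambda_kt}\,dt=(f_{\rm in},\psi_k)\quad\text{for all }k,\qquad b_k=(\lambda,\psi_k). \tag{22}$$

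To solve these equations we construct an entire function $\Delta$, real on the real axis, such that

$$|\Delta(\Lambda)|\le B(\Lambda),\qquad \Delta(\Lambda_k)=0,\qquad |b_k\Delta'(\Lambda_k)|\ge1/B(\Lambda_k). \tag{23}$$

Here and below, $B(\Lambda)$ stands for a bound of the form $C\exp(C|\Lambda|^{2/3})$.

Let $\chi$ be the solution of the eigenvalue equation defined by

$$J\equiv q\chi'=\Lambda e^{\theta\lambda}\int_\lambda^\infty e^{-\theta\mu}\chi(\mu)\,d\mu,\qquad \chi(\infty)=1.$$

Iteration gives a power series in $\Lambda$, whose $n$-th coefficient is bounded by $[\theta^{-1}\ln(1+1/\lambda)]^n/n!$. Thus $|\chi|,|J|\le B$ for $\lambda\ge\omega\equiv1+|\Lambda|^{1/2}$. For smaller $\lambda$ we use $J'=\theta J-\Lambda\chi$. It implies that $Y=|J|+\omega\sqrt q\,|\chi|$ satisfies $-Y'\le(\theta+\omega/\sqrt q)\,Y$, so that $Y\le B$ on $(0,\omega]$. Consequently

$$\Delta(\Lambda)=J(0)=\Lambda(\chi,1)/\theta$$

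is entire and obeys the first bound in Eq. (23).

Write $\chi_k$ for $\chi$ at $\Lambda=\Lambda_k$. The Wronskian $e^{-\theta\lambda}q(\psi_k\chi_k'-\psi_k'\chi_k)$ is constant. Divided by $\sqrt q$ it is integrable at infinity, by the Cauchy-Schwarz inequality, so it vanishes. Hence $\psi_k\propto\chi_k$, the eigenvalues are simple, and $\Delta(\Lambda_k)=0$ by orthogonality to the constants. It follows that $|q\chi_k'|\le B\sqrt\lambda$ for $\lambda\le1$, and so $|\chi_k(0)|\le B$. Green's identity reads $\theta\Delta(\Lambda)\chi_k(0)=(\Lambda-\Lambda_k)(\chi,\chi_k)$. Therefore

$$|b_k\Delta'(\Lambda_k)|=\frac{|(\lambda,\chi_k)|\,\|\chi_k\|}{\theta|\chi_k(0)|}\ge\frac{(\lambda,\chi_k)^2}{\theta\,\|\lambda\|\,|\chi_k(0)|}. \tag{24}$$

To bound the numerator from below, consider $\nu_n=\big((\theta\lambda)^n/n!,\chi_k\big)$. This is an average of the bounded function $\chi_k$ over a gamma distribution, so $\nu_n\to1$ as $n\to\infty$. We also have $\nu_0=0$, and the eigenvalue equation tested against $\lambda^n$ gives

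$$n(n+1)(\nu_{n+1}-\nu_n)=\Lambda_k\nu_n-\theta n(\nu_n-\nu_{n-1}).$$

In the $n$-th step, $|\nu_n|+|\nu_n-\nu_{n-1}|$ grows by at most the factor $(1+2\Lambda_k/n^2)\max(1,2\theta/n)$. The product of these factors is at most $C\exp(\pi\sqrt{2\Lambda_k})$. Hence $\theta|(\lambda,\chi_k)|=|\nu_1|\ge1/B$, which completes the proof of Eq. (23).

For $T\le1$ we choose a function $\varphi\ge0$ of unit integral, supported in $(T/2,T)$, with $|\varphi^{(n)}|\le(C/T)^{n+1}n!^{5/4}$. Let $\hat\varphi(\Lambda)=\int\varphi(t)e^{\Lambda t}dt$ and $\Delta_k(\Lambda)=\Delta(\Lambda)/(\Lambda-\Lambda_k)$. Integration by parts shows that Eq. (22) is solved by

$$v=\sum_k\frac{(f_{\rm in},\psi_k)}{\Lambda_kb_k\Delta'(\Lambda_k)\,\hat\varphi(\Lambda_k)}\;\Delta_k(-\partial_t)\,\varphi. \tag{25}$$

We check the convergence. By the maximum principle $|\Delta_k|\le B$ uniformly in $k$, so the $n$-th Taylor coefficient of $\Delta_k$ is at most $C^{n+1}n!^{-3/2}$. The $m$-th derivative of $\Delta_k(-\partial_t)\varphi$ is then at most $C_m\exp(CT^{-4})$. Furthermore $\hat\varphi(\Lambda_k)\ge e^{\Lambda_kT/2}$, and $B(\Lambda)e^{-\Lambda T/2}\le\exp(CT^{-2})$ for $\Lambda>0$. Finally $\sum_k1/\Lambda_k<\infty$, because the $\Lambda_k$ are zeros of a non-zero entire function of order less than one. Thus $v$ is smooth, is supported in $(0,T)$, and satisfies

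$$\|v^{(m)}\|_\infty\le C_m\exp(CT^{-4})\,\|f_{\rm in}\|. \tag{26}$$

We apply this choice of $v$ on successive intervals of length $T_n=T_1/n^2$, starting at depth $Z$, with $T_1\le1$ and $\sum_nT_n<Z$. Let $e_n$ be the norm of $f$ at the start of the $n$-th interval. Eqs. (21) and (26) give $e_{n+1}\le\exp(Cn^8)\,e_n^2$. Since $\sum_nn^82^{-n}$ converges, it follows that

$$e_{n+1}\le(Ce_1)^{2^n}.$$

By Eq. (21), $e_1$ is as small as we wish if the buried perturbation is weak enough. Then Eq. (26) shows inductively that $v$ stays uniformly small, as was assumed, and that all its derivatives tend to zero at the point where the intervals accumulate. At that point $f=0$, and we put $v=0$ from there to the surface. This proves (II).

In summary, within the isotropic model the many-mode density of reflection eigenvalues at a single frequency determines a piecewise $C^4$ absorption profile obeying Eq. (1), whereas the full reflectance distribution of a single mode does not. The same is true of gain in a semi-infinite or mirror-backed medium. Statement (I) concerns uniqueness only. We have proved no stability estimate, and the analytic continuation involved suggests that the resolution improves very slowly with $N$. The proof does not cover an amplifying slab with a transmitting back face, where the monotonicity of $\Gamma_t$ is lost, or profiles which vanish or change sign. It also remains open whether the joint distribution of the eigenvalues determines the profile for some finite $N\ge2$.

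&nbsp;

[1] A. P. Mosk, A. Lagendijk, G. Lerosey, and M. Fink, Nat. Photon. **6**, 283 (2012); H. Yu, J.-H. Park, and Y. K. Park, Opt. Commun. **352**, 33 (2015).

[2] C. W. J. Beenakker, J. C. J. Paasschens, and P. W. Brouwer, Phys. Rev. Lett. **76**, 1368 (1996).

[3] P. Pradhan and N. Kumar, Phys. Rev. B **50**, 9644 (1994).

[4] N. A. Bruce and J. T. Chalker, J. Phys. A **29**, 3761 (1996).

[5] Y. D. Chong and A. D. Stone, Phys. Rev. Lett. **107**, 163901 (2011).

[6] S. F. Liew and H. Cao, Opt. Express **23**, 11043 (2015); A. Yamilov *et al.*, arXiv:1511.00958.

[7] D. Gaspard and A. Goetschy, arXiv:2411.10355 and arXiv:2609.39586, building on Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994). Eq. (6) is a counterpart, for reflection in the isotropic model, of the nonlinear matrix transport equations in these works.

[8] For the Borg-Marchenko theorem and its local form, see B. Simon, Ann. Math. **150**, 1029 (1999).

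[9] J. Sylvester and G. Uhlmann, Ann. Math. **125**, 153 (1987); M. Lassas, T. Liimatainen, Y.-H. Lin, and M. Salo, J. Math. Pures Appl. **145**, 44 (2021); K. Krupchyk and G. Uhlmann, arXiv:1905.01561.

[10] M. J. Ablowitz, A. Ramani, and H. Segur, J. Math. Phys. **21**, 715 (1980).

[11] H. O. Fattorini and D. L. Russell, Arch. Ration. Mech. Anal. **43**, 272 (1971).

[12] B. Laroche, P. Martin, and P. Rouchon, Int. J. Robust Nonlinear Control **10**, 629 (2000).

[13] F. Alabau-Boussouira, P. Cannarsa, and C. Urbani, arXiv:2303.04465.

[14] P. A. Mello and A. D. Stone, Phys. Rev. B **44**, 3559 (1991); for uniform absorption, P. W. Brouwer, Phys. Rev. B **57**, 10526 (1998).
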